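\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Lst}{\mathcal{L}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Sparse Measure of Synergy,\\ Approximated from Uniformly Random Coalitions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team shows synergy when its performance departs from a norm. We take the norm to be the $d$-additive game that predicts the values of as many coalitions as possible, so that synergy is as rare as possible. For every fixed $d$ and $\gamma>0$, we give a randomized polynomial-time algorithm that observes polynomially many uniformly random coalitions of any rational-valued game and finds a norm whose share of exceptional coalitions is within $\gamma$ of the minimum. The exceptions may be arbitrarily large and may form a majority. If predictions are allowed a tolerance, the same holds with the tolerance enlarged by a constant factor. It follows that, for fixed $d$, a $d$-additive game can be recovered in polynomial time from uniform samples with any fixed fraction below $2^{-d-1}$ of adversarially altered values, and placed in a polynomial-size list below $2^{-d}$. Both thresholds are optimal; the previous guarantee for recovery was $1/(4\cdot 9^d)$. The exponents in our running times are very large.
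\end{abstract}

\section{Introduction}\label{sec:intro}

Rahwan, Michalak and Wooldridge~\cite{RMW} proposed to regard synergy as a \emph{deviation from the norm}. Their \emph{synergy value} subtracts from the value of a coalition the average impacts of its members, where the average impact of a player is her mean Shapley value over the subgames that contain her. They motivate it with a teacher who grades groups of students. Their examples are of two kinds:
\begin{itemize}
\item three friends, or three rivals, behave unusually when they work together with nobody else;
\item an anxious student behaves unusually when working alone.
\end{itemize}
In each example most groups follow a simple rule and a few do not. An average does not recover this rule. Raising the solo grade of one of $n$ students by $b$ raises her average impact by $2b(1-2^{-n})/n$, so a single exceptional grade can move the norm arbitrarily far. Moreover, a real teacher sees only a sample of the $2^n$ groups. This leads to the following question:

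\begin{quote}
\emph{From the grades of randomly formed groups, can one efficiently find the rule that the largest number of groups follow, however the other groups behave?}
\end{quote}

The rules we consider are the $d$-additive games~\cite{Grabisch}, in which at most $d$ players interact at a time. The case $d=1$ gives the games of dummies that serve as norms in~\cite{RMW}. Games of higher order have been fitted to team data by Yan, Kroer and Peysakhovich~\cite{YKP}.

Each grade gives one linear equation for the norm, and we want to satisfy as many equations as possible. For general rational systems it is NP-hard to satisfy even a small constant fraction when almost all can be satisfied~\cite{GR}. With random groups and arithmetic modulo two, the case $d=1$ contains the problem of learning parity with noise.

We show that, with ordinary arithmetic and uniformly random groups, the problem has a \emph{polynomial-time approximation scheme} with additive error, for every fixed $d$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:ptas}). The grades are arbitrary rational numbers and may be chosen after the groups are drawn. We deduce the exact fractions of altered grades up to which a norm can be recovered in polynomial time, uniquely or within a list (Theorem~\ref{thm:recovery}).

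The closest earlier result is due to Chen and De~\cite[Theorem~7.1]{CD}. They recover a polynomial of degree $d$ from uniform samples when the fraction of adversarial outliers is below $1/(4\cdot9^d)$. Klivans, Kothari and Meka~\cite{KKM} treat more general distributions, also with a small fraction of outliers. List-decodable linear regression~\cite{KKK,RY} permits a majority of outliers, even among the sample points, but it needs an anti-concentrated distribution. Random coalitions are not anti-concentrated, since two different additive games can agree on half of them. Accordingly, the result of~\cite{KKK} for the cube assumes that all coefficients have the same magnitude. Amireddy, Behera, Paraashar, Srinivasan and Sudan~\cite{ABPSS1,ABPSS2} reach the thresholds $2^{-d-1}$ and $2^{-d}$ with very few queries per value, but their algorithms must \emph{choose} which coalitions to evaluate. To our knowledge, no approximation scheme from random coalitions was known, even for $d=1$.

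Our proof estimates the norm one binary digit at a time. At a fixed precision, random observations can imitate chosen queries, because a polynomial of low degree is insensitive to a little noise. This lets us use a local decoder. The number of digits is unbounded, so we must also stop the list of candidates from growing and the small losses at each digit from adding up. Section~\ref{sec:scale} handles one digit and Section~\ref{sec:descent} handles these two difficulties.

\section{Preliminaries}\label{sec:prelim}

A \emph{game} on $N=\{1,\dots,n\}$, where $n\ge2$, is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. An integer $d\ge1$ is fixed throughout.

\begin{definition}[\textbf{Norm}]
A \emph{norm} is a $d$-additive game, that is, a game of the form
\[
P(C)=\sum_{S\subseteq C,\ 1\le|S|\le d}a_S,\qquad a_S\in\mathbb R.
\]
\end{definition}

We identify a coalition $C$ with the point $x\in\{-1,1\}^n$ such that $x_i=1$ exactly when $i\in C$. Probabilities and expectations over this cube are uniform, and $\|f\|=(\E f^2)^{1/2}$. Every function has an expansion $f=\sum_S\hat f(S)x_S$, where $x_S=\prod_{i\in S}x_i$. Let $\Pol$ be the space of polynomials of degree at most $d$. The norms are the members of $\Pol$ that vanish at the empty coalition. The \emph{influence} of $i$ on $R$ is $\Inf_i(R)=\sum_{S\ni i}\hat R(S)^2$. For $R\in\Pol$, the influences sum to at most $d\|R\|^2$.

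\begin{definition}[\textbf{Subcube}]
A \emph{subcube} $Z$ of codimension $k$ is obtained by fixing $k$ coordinates; its volume is $\vol(Z)=2^{-k}$. We write $R^Z$ for the polynomial on the whole cube obtained by substituting these coordinates into $R$, and put $\|R\|_Z=\|R^Z\|$. A \emph{$K$-partition} is a partition of the cube into subcubes of codimension at most $K$.
\end{definition}

A $K$-partition has at most $2^K$ parts. We denote by $Z(x)$ the part containing $x$. We use four known facts.
\begin{itemize}
\item[] $F_1$ (\textbf{Distance}). A nonzero $R\in\Pol$ is nonzero on at least a $2^{-d}$ fraction of the cube~\cite{OD}.
\item[] $F_2$ (\textbf{Hypercontractivity}). Every $R\in\Pol$ satisfies $\E R^4\le9^d\|R\|^4$~\cite{OD}.
\item[] $F_3$ (\textbf{Anti-concentration}). For every $\eps>0$ there is $\lambda(\eps)\in(0,1)$, depending only on $d$ and $\eps$, such that every nonzero $R\in\Pol$ whose influences are all at most $\lambda(\eps)\|R\|^2$ satisfies $\Pr[|R|\le\lambda(\eps)\|R\|]\le\eps$. This is the invariance principle~\cite{MOO} combined with the Carbery--Wright inequality~\cite{CW}.
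\item[] $F_4$ (\textbf{Uniform convergence}). For a class of events of VC dimension $V$, with probability at least $1-2^{-n-1}$, a sample of size $O((V+n)/\eps^2)$ or more estimates all their probabilities to within $\eps$~\cite{AB}.
\end{itemize}

A \emph{sample} consists of independent uniform points $x^1,\dots,x^m$. For $I\subseteq[m]$ put $\mu(I)=|I|/m$. When convenient, we identify a subset $E$ of the cube with $\{t:x^t\in E\}$.

\begin{definition}[\textbf{Typical Sample}]
A sample is \emph{$\eps_0$-typical} if it has the following two properties.
\begin{itemize}
\item[] $T_1$. We have $|\mu(E)-\Pr[E]|\le\eps_0$ for every set $E=\{x\in Z:|R(x)|\in U\}$, where $Z$ is a subcube, $R\in\Pol$ and $U$ is an interval.
\item[] $T_2$. For every partition of $[m]$ into $k\le1/\eps_0$ possibly empty classes $I_1,\dots,I_k$, there are functions $f_1,\dots,f_k\ge0$ on the cube, with sum $1$, such that
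\[
\Big|\E[f_j\Phi]-\frac1m\sum_{t\in I_j}\Phi(x^t)\Big|\le\eps_0\|\Phi\|
\]
for every $j$ and every polynomial $\Phi$ of degree at most $1/\eps_0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:typical}
For every $\eps_0>0$ there is $c$ such that a sample of size $m\ge n^c$ is $\eps_0$-typical with probability at least $1-2^{-n}$.
\end{lemma}

\begin{proof}
Each set in $T_1$ is a Boolean combination of one of the $3^n$ subcubes and four halfspaces in the space of monomials. These sets have VC dimension $O(n^d)$, so $F_4$ gives $T_1$.

For $T_2$, let $L=n^{O(1/\eps_0)}$ be the number of monomials of degree at most $1/\eps_0$. Consider tuples $q=(q_1,\dots,q_k)$ of polynomials of that degree with $\sum_j\|q_j\|^2\le1$. The quantity $\max_jq_j(x)$ is bounded by $\sqrt L$ in absolute value and is $\sqrt L$-Lipschitz in $q$. Apply Hoeffding's inequality on a net of size $O(\sqrt L/\eps_0)^{kL}$. For $m\ge n^c$, with probability at least $1-2^{-n-1}$, the sample mean of $\max_jq_j$ is within $\eps_0$ of its expectation for all $k$ and $q$. In that case every partition satisfies
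\[
\sum_j\frac1m\sum_{t\in I_j}q_j(x^t)\le\E\max_jq_j+\eps_0=\max_f\sum_j\E[f_jq_j]+\eps_0,
\]
where $f$ ranges over nonnegative tuples with sum $1$. By the separation theorem, the vector $\big(\frac1m\sum_{t\in I_j}x^t_S\big)_{j,\,|S|\le1/\eps_0}$ is within Euclidean distance $\eps_0$ of the compact convex set of vectors $(\hat f_j(S))$. The Cauchy--Schwarz inequality gives $T_2$.
\end{proof}

In what follows, a \emph{constant} depends only on $d$ and on the accuracy parameters of the statement at hand. Constants used by algorithms are taken rational. The phrase \emph{for a typical sample} means for every $\eps_0$-typical sample, where $\eps_0$ is a sufficiently small constant that is chosen last.

We also need a regularity lemma, in the spirit of Diakonikolas, Servedio, Tan and Wan~\cite{DSTW} and Jones~\cite{Jones}. Put $c_0=9^{-d}/8$.

\begin{lemma}\label{lem:reg}
Let $\xi,\eps\in(0,1)$.
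\begin{itemize}
\item[(a)] If $R\in\Pol$ and $\|R\|\le1$, there is a $\lceil d/\xi^2\rceil$-partition in which the parts $Z$ with $\max_i\Inf_i(R^Z)>\xi$ have total volume at most $\xi$.
\item[(b)] There are constants $K$ and $\lambda>0$ such that every nonzero $R\in\Pol$ has a $K$-partition in which the parts satisfying
\[
\|R\|_Z\ge\|R\|/2\quad\text{and}\quad\Pr_{x\in Z}\big[|R(x)|\le\lambda\|R\|_Z\big]\le\eps
\]
have total volume at least $c_0$.
\item[(c)] There are constants $K$ and $\lambda>0$ such that every $R\in\Pol$ has a $K$-partition with $\Pr\big[|R(x)|<\lambda\|R\|_{Z(x)}\big]\le\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In each round, split every part that has an influence above $\xi$ along one such coordinate. Splitting along $i$ removes $\Inf_i$ and preserves the other influences on average. Let $p_j$ be the volume of the parts with an influence above $\xi$ after $j$ rounds. This sequence is nonincreasing. The volume-weighted total influence starts at $d$ or less and drops by at least $\xi p_j$ in round $j+1$. Hence $p_K\le d/(\xi K)$, which is at most $\xi$ for $K=\lceil d/\xi^2\rceil$.

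(b) Assume $\|R\|=1$. Put $\lambda=\lambda(\eps)$ and apply (a) with $\xi=\min(\lambda/2,c_0)$. The variable $X=\|R\|^2_{Z(x)}$ has mean $1$, and $\E X^2\le\E R^4\le9^d$. By the Paley--Zygmund inequality, $\Pr[X\ge1/2]\ge2c_0$. So parts of total volume at least $c_0$ have both $\|R\|_Z^2\ge1/2$ and all influences at most $\lambda/2$. Apply $F_3$ to them.

(c) Apply (b) with $\eps/2$, and repeat inside every part that fails the conditions of (b) and on which $R$ is not identically zero. After $j$ rounds the unfinished parts have volume at most $(1-c_0)^j$. Stop when this is at most $\eps/2$. Parts on which $R$ vanishes contribute nothing, because the inequality in (c) is strict.
\end{proof}

\section{A Sparse Measure of Synergy}\label{sec:measure}

\begin{definition}[\textbf{Sparse Synergy}]
A coalition $C$ is \emph{exceptional} for a game $v$ and a norm $P$ if $v(C)\ne P(C)$. Let $\rho(v)$ be the smallest possible fraction of exceptional coalitions. If $P$ attains it, we call $P$ a \emph{best norm} and $\psi=v-P$ a \emph{sparse synergy} of $v$.
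\end{definition}

A best norm need not be unique. When exceptions are rare enough it is, and the measure then keeps the symmetry and null-player properties required in~\cite{RMW}.

\begin{claim}
If $\rho(v)<2^{-d-1}$, the sparse synergy $\psi$ is unique. It is unchanged by exchanging two symmetric players of $v$, and by adding a null player of $v$ to a coalition.
\end{claim}

\begin{proof}
By $F_1$, only one $P\in\Pol$ differs from $v$ on less than a $2^{-d-1}$ fraction of the cube. Hence $P$ is invariant under every exchange of players that preserves $v$. If $i$ is null, then $v$ does not depend on $x_i$. On one of the two subcubes $Z$ that fix $x_i$, the fraction of exceptions is below $2^{-d-1}$. Uniqueness gives $P^Z=P$, so $P$ does not depend on $x_i$ either.
\end{proof}

For $d=1$ the game $v-\psi$ is a game of dummies, as~\cite{RMW} also requires. We give up additivity in $v$ and the requirement that synergies sum to zero. The latter must fail if exactly one coalition is to have synergy.

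We now turn to computation. Each sample point $x^t$ carries a \emph{label} $y_t$, its reported value.

\begin{definition}[\textbf{Agreement Set}]
The \emph{agreement set} of $P\in\Pol$ at tolerance $\sigma\ge0$ is $A_\sigma(P)=\{t\in[m]:|y_t-P(x^t)|\le\sigma\}$.
\end{definition}

Our main theorem states that a short computable list explains nearly everything that any norm explains.

\begin{theorem}\label{thm:main}
For every $d\ge1$ and $\gamma\in(0,1)$ there are constants $c,\Lambda$ and a randomized polynomial-time algorithm such that a uniform sample of size $m\ge n^c$ has the following property with probability at least $1-2^{-n}$. Given the sample, any labels $y\in\mathbb Q^m$ and any rational $\sigma\ge0$, the algorithm returns a nonempty list of at most $n^c$ norms. With probability at least $1-2^{-n}$ over its own coins, for every norm $P$ the list contains a norm $\widehat P$ with
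\begin{equation}\label{eq:main}
\mu\big(A_\sigma(P)\setminus A_{\Lambda\sigma}(\widehat P)\big)\le\gamma.
\end{equation}
\end{theorem}

Time is measured in the bit length of the input, and its exponent depends on $d$ and $\gamma$. The proof occupies the next two sections. We conclude this one with the approximation scheme.

\begin{corollary}\label{cor:ptas}
Fix $d$ and $\gamma$. There is a constant $\Lambda$ such that, given a rational $\sigma\ge0$ and the values of polynomially many uniformly random coalitions of any rational-valued game $v$, a polynomial-time algorithm finds, with probability $1-O(2^{-n})$, a norm $\widehat P$ satisfying
\[
\Pr\big[|v-\widehat P|>\Lambda\sigma\big]\le\min_{\text{norms }P}\Pr\big[|v-P|>\sigma\big]+\gamma.
\]
In particular, for $\sigma=0$, at most a fraction $\rho(v)+\gamma$ of all coalitions are exceptional for $\widehat P$.
\end{corollary}

\begin{proof}
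Apply Theorem~\ref{thm:main} with $\gamma/3$, and output the member of the list with the largest set $A_{\Lambda\sigma}$. For fixed $v$, the sets $\{|v-P|\le s\}$ have VC dimension $O(n^d)$. By $F_4$, the sample estimates all their probabilities to within $\gamma/3$.
\end{proof}

\section{An Improvement at a Single Scale}\label{sec:scale}

In this section the unknown polynomial has $\|R\|\le1$ and we seek only constant accuracy. We first replace the sample by an object that can be queried anywhere.

\begin{definition}[\textbf{Oracle}]
Let $B\subset\mathbb Q$ be finite and $\Delta=\{p\in\mathbb R^B:p\ge0,\ \sum_bp_b\le1\}$. An \emph{oracle} is a map $h$ from the cube to $\Delta$. Its agreement with $R$ at tolerance $\omega$ is the function
\[
h[R,\omega](x)=\sum_{b\in B:\ |b-R(x)|\le\omega}h_b(x).
\]
\end{definition}

The construction applies the low-degree algorithm of Linial, Mansour and Nisan~\cite{LMN}, with smoothing, to each rounded label separately.

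\begin{lemma}\label{lem:oracle}
Fix $\omega,\beta\in(0,1)$ and $K$. From a typical sample with any rational labels one can construct an oracle $h$, with $|B|$ constant and computable at every point in polynomial time, such that
\[
\E\big[1_Z\,h[R,\omega]\big]\ge\tfrac34\,\mu\big(A_{\omega/4}(R)\cap Z\big)-\beta
\]
for every $R\in\Pol$ with $\|R\|\le1$ and every subcube $Z$ of codimension at most $K$.
\end{lemma}

\begin{proof}
We use constants $H\ge2$, $\eta\in(0,1)$ and $D\ge K+2d$, chosen below. Let $B$ consist of the multiples of $\omega/4$ in $[-H,H]$. Let $I_b$ be the set of $t$ such that $|y_t|\le H$ and $y_t$, rounded towards zero to a multiple of $\omega/4$, equals $b$. Define
\[
g_b(x)=\sum_{|S|\le D}(1-\eta)^{|S|}\Big(\frac1m\sum_{t\in I_b}x^t_S\Big)x_S,
\]
and let $h(x)$ be the Euclidean projection of $(g_b(x))_{b\in B}$ onto $\Delta$.

Fix $R$ and $Z$, and put $A=A_{\omega/4}(R)$. Apply $T_2$ to the classes $I_b\cap A$ and $I_b\setminus A$, together with one class for the remaining indices. Let $f_b^+$ and $f_b^-$ be the functions for $I_b\cap A$ and $I_b\setminus A$, and let $f_b=f_b^++f_b^-$. Let $T$ be the noise operator, which multiplies $x_S$ by $(1-\eta)^{|S|}$. It is an averaging operator, so $(Tf_b(x))_b\in\Delta$. Treating degrees up to $D$ and above $D$ separately gives
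\[
\|g_b-Tf_b\|\le e:=2\eps_0+(1-\eta)^D.
\]
Projection onto $\Delta$ does not increase distances to points of $\Delta$. Therefore $\sum_b\|h_b-Tf_b\|\le|B|e$.

Consider the polynomials
\[
\Phi_b=1_Z\cdot\big(1-(R-b)^2/\omega^2\big).
\]
They have degree at most $K+2d$, and $F_2$ gives $\|\Phi_b\|\le W:=1+(3^{d/2}+H)^2/\omega^2$. Hence $\|T\Phi_b-\Phi_b\|\le\eta(K+2d)W$. Moreover, $\Phi_b$ is at most the indicator of $\{x\in Z:|R(x)-b|\le\omega\}$. Since $Tf_b\ge Tf_b^+\ge0$ and $T$ is self-adjoint, $T_2$ yields
\begin{align*}
\E\big[1_Z\,h[R,\omega]\big]
&\ge\sum_b\E[\Phi_b\,Tf_b^+]-|B|e\\
&\ge\frac1m\sum_b\sum_{t\in I_b\cap A}\Phi_b(x^t)-|B|\big(e+\eta(K+2d)W+\eps_0W\big).
\end{align*}
For $t\in I_b\cap A$ we have $|R(x^t)-b|\le\omega/2$. So $\Phi_b(x^t)$ is at least $3/4$ if $x^t\in Z$, and is zero otherwise. An index in $A$ that lies in no $I_b$ has $|R(x^t)|>H-1$. By Chebyshev's inequality and $T_1$, such indices have measure at most $(H-1)^{-2}+\eps_0$. Choosing $H$, $\eta$, $D$ and $\eps_0$, in this order, makes the total error at most $\beta$.
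\end{proof}

We query the oracle on small random cubes, as in~\cite{BSS,ABPSS1}. Choose $a\in\{-1,1\}^n$ and $\pi:N\to[r]$ uniformly and independently, and define
\[
\Gamma:\{-1,1\}^r\to\{-1,1\}^n,\qquad\Gamma(u)_i=a_iu_{\pi(i)}.
\]
Each point $\Gamma(u)$ is uniform, and $R\circ\Gamma$ has degree at most $d$ for $R\in\Pol$.

\begin{claim}\label{clm:embed}
(a) For every function $F$ from the cube to $[0,1]$, the random variable $\E_uF(\Gamma(u))$ has mean $\E F$ and variance at most $1/r$.

(b) If $R\in\Pol$ has $\|R\|\le M$ and all influences at most $\xi$, then
\[
\E_\Gamma\sum_{j=1}^r\Inf_j(R\circ\Gamma)^2\le9^d\big(d^2M^4/r+dM^2\xi\big).
\]
\end{claim}

\begin{proof}
(a) For fixed $u,u'$, the signs $\Gamma(u)_i\Gamma(u')_i$ are independent of each other and of $\Gamma(u)$, and have mean $z=\langle u,u'\rangle/r$. The variance is therefore $\sum_{S\ne\emptyset}\hat F(S)^2\,\E_{u,u'}z^{|S|}$. The odd moments of $z$ vanish, and its positive even moments are at most $\E z^2=1/r$.

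(b) Let $J=\pi^{-1}(j)$, and let $R_J$ be the sum of the terms $\hat R(S)x_S$ with $|S\cap J|$ odd. Then $\Inf_j(R\circ\Gamma)=\E_uR_J(\Gamma(u))^2$. By Jensen's inequality and $F_2$,
\[
\E_a\Inf_j(R\circ\Gamma)^2\le9^d\|R_J\|^4\le9^d\Big(\sum_{i\in J}\Inf_i(R)\Big)^2.
\]
The mean over $\pi$ of the last square is at most $(dM^2)^2/r^2+dM^2\xi/r$. Sum over $j$.
\end{proof}

By $F_3$, two well-separated polynomials with small influences differ almost everywhere. For such polynomials we can adapt the decoder of Sudan, Trevisan and Vadhan~\cite{STV}, which uses one guessed value to select from a short local list.

\begin{lemma}\label{lem:decode}
For all $\alpha,\theta\in(0,1)$ and $M\ge1$ there are constants $\xi,\omega\in(0,1)$ and a randomized polynomial-time algorithm that, given any oracle $h$, returns a constant number of polynomials in $\Pol$ with the following property. If $R\in\Pol$ has $\|R\|\le M$, all influences at most $\xi$, and $\E h[R,\omega]\ge\alpha$, then with probability at least $1/2$ some output $Q$ satisfies $\|Q-R\|\le\theta$.
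\end{lemma}

\begin{proof}
Choose $H\ge4\cdot3^dM^2/\theta$, and then $\eps>0$ with $\eps^2+64H^2\eps\le(\theta/4)^2$. Put
\begin{gather*}
\ell=\lceil4/\alpha\rceil,\qquad\eps_1=\eps/\ell^2,\qquad\lambda=\lambda(\eps_1),\qquad\zeta_1=\eps\eps_1,\\
\zeta_2=\lambda\zeta_1\eps_1/8,\qquad\omega=\lambda\zeta_2/4,\qquad\xi_1=\lambda\zeta_2^2/4.
\end{gather*}
Write $R'=R\circ\Gamma$. Call $\Gamma$ \emph{good} if
\[
\|R'\|\le M/\eps,\qquad\max_j\Inf_j(R')\le\xi_1,\qquad\E_u\,h[R,\omega](\Gamma(u))\ge\alpha/2.
\]
Take $r$ to be a large power of two and $\xi$ small. By Claim~\ref{clm:embed} and the inequalities of Markov and Chebyshev, $\Gamma$ is then good with probability at least $1-3\eps$.

\medskip\noindent\textbf{Step 1: A short local list.}
Consider the polynomials $q$ of degree at most $d$ on $\{-1,1\}^r$ whose coefficients are multiples of $2^{-r}\omega$ and which satisfy
\[
\|q\|\le M/\eps,\qquad\max_j\Inf_j(q)\le\xi_1,\qquad\E\,(h\circ\Gamma)[q,2\omega]\ge\alpha/2.
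\]
Their number is bounded by a constant, and $2^r$ queries suffice to find them. Greedily, in a fixed order, choose a maximal subset $\mathcal N(\Gamma)$ whose pairwise distances exceed $\zeta_2$.

We show that $|\mathcal N(\Gamma)|<\ell$. Give the pair $(u,b)$ mass $2^{-r}h_b(\Gamma(u))$, so that the total mass is at most $1$. For each $q\in\mathcal N(\Gamma)$, the pairs with $|b-q(u)|\le2\omega$ have mass at least $\alpha/2$. A pair shared by distinct $q,q'$ has $|q(u)-q'(u)|\le\lambda\zeta_2$. The influences of $q-q'$ are at most $4\xi_1=\lambda\zeta_2^2$, so by $F_3$ the shared pairs have mass at most $\eps_1$. Thus $\ell$ members would cover mass at least $\ell\alpha/2-\ell^2\eps_1/2>1$, which is impossible.

If $\Gamma$ is good, rounding the coefficients of $R'$ towards zero changes each value by at most $\omega$ and gives one of the polynomials considered above. Hence some $q^*\in\mathcal N(\Gamma)$ has $\|q^*-R'\|\le\zeta_2+\omega\le2\zeta_2$.

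\medskip\noindent\textbf{Step 2: Selecting from the list.}
Fix $w\in\{-1,1\}^r$ with equally many entries of each sign. Let $u$ be uniform and independent of $\Gamma$, and let $u'$ be its coordinatewise product with $w$. The points $z=\Gamma(u)$ and $x=\Gamma(u')$ are independent and uniform. Given $z$ and $x$, we can sample $(\Gamma,u)$ from its conditional distribution: choose $u$ uniformly, choose each $\pi(i)$ uniformly among the $j$ with $w_j=z_ix_i$, and set $a_i=z_iu_{\pi(i)}$.

Suppose that we are told the number $g$ obtained by rounding $R(z)$ towards zero to a multiple of $\omega$. We \emph{accept} $q\in\mathcal N(\Gamma)$ if $|q(u)-g|\le\lambda\zeta_1/2$. Our prediction for $R(x)$ is $q(u')$ for the first accepted $q$, or $0$ if none is accepted.

Condition on a good $\Gamma$. Each of $u$ and $u'$ is still uniform. Since $\omega\le\lambda\zeta_1/4$, each of the following events has probability at most $\eps_1$.
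\begin{itemize}
\item The polynomial $q^*$ is rejected. This requires $|q^*(u)-R'(u)|>\lambda\zeta_1/4=2\zeta_2/\eps_1$, and Chebyshev's inequality applies.
\item A given $q\in\mathcal N(\Gamma)$ with $\|q-R'\|>\zeta_1$ is accepted. This requires $|q(u)-R'(u)|\le\lambda\zeta_1$, and $F_3$ applies because $4\xi_1\le\lambda\zeta_1^2$.
\item A given $q\in\mathcal N(\Gamma)$ with $\|q-R'\|\le\zeta_1$ has $|q(u')-R'(u')|>\eps$. Chebyshev's inequality applies again.
\end{itemize}
There are at most $\ell$ such events. Overall, the prediction misses $R(x)$ by more than $\eps$ with probability at most $4\eps$.

\medskip\noindent\textbf{Step 3: Recovering the coefficients.}
The algorithm draws one point $z$ and tries every multiple $g$ of $\omega$ in $[-4M,4M]$. With probability at least $1-\frac14-\frac1{16}$, the conditional probability of a miss given $z$ is at most $16\eps$ and the correct $g$ is among those tried.

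In that case, let $Y$ be the prediction at a uniform $x$, truncated to $[-H,H]$, and let $\bar R$ be the same truncation of $R$. Then
\[
\E(Y-\bar R(x))^2\le\eps^2+64H^2\eps\le(\theta/4)^2,\qquad\|R-\bar R\|^2\le\E R^4/H^2\le(\theta/4)^2.
\]
By Bessel's inequality, $\sum_{|S|\le d}\E[Yx_S]\,x_S$ is within $\theta/2$ of $R$. The algorithm estimates these coefficients from $\lceil64H^2\dim(\Pol)/\theta^2\rceil$ independent predictions and outputs the resulting polynomial. The expected squared estimation error is at most $\theta^2/64$, so the error exceeds $\theta/2$ with probability at most $1/16$. The total probability of success is at least $1/2$.
\end{proof}

We conclude this section by removing the assumption on influences.

\begin{lemma}\label{lem:refine}
For all $\theta,\kappa\in(0,1)$ there are a constant $\nu\in(0,\theta]$ and a randomized algorithm with the following property. Given a typical sample, any rational labels and $\delta\in(0,1)$, it returns a list in $\Pol$, in time polynomial in the input length and $\log(1/\delta)$. With probability at least $1-\delta$, for every $R\in\Pol$ with $\|R\|\le1$ the list contains $\widehat R$ with
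\[
\mu\big(A_\nu(R)\setminus A_\theta(\widehat R)\big)\le\kappa.
\]
The bit length of each output is polynomial in $n$, whatever the labels.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:decode} with $\alpha=\kappa/16$, $M=4/\kappa$ and accuracy $\theta_1=\theta\kappa/8$, to obtain $\xi$ and $\omega$. We may assume $\xi\le\kappa/16$. Put $K=\lceil d/\xi^2\rceil$ and $\nu=\min(\omega/4,\theta/2)$. Construct the oracle of Lemma~\ref{lem:oracle} with $\beta=2^{-K}\alpha$.

For each subcube $Z$ of codimension at most $K$, run the decoder $K+1$ times on the restriction of the oracle to $Z$, and let $\Lst_Z$ be the set of outputs. For every family $\mathcal G$ of disjoint such subcubes and every choice of $Q_Z\in\Lst_Z$, output a polynomial $\widehat R\in\Pol$ that minimizes
\[
\sum_{Z\in\mathcal G}\vol(Z)\,\|\widehat R-Q_Z\|_Z^2.
\]
These are $n^{O(1)}$ least-squares problems. The predictions of the decoder lie in a fixed finite set of rationals, so the data and the solutions have bit length $n^{O(1)}$.

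Fix $R$, and take the partition of Lemma~\ref{lem:reg}(a). Let $\mathcal G$ consist of the parts with
\[
\max_i\Inf_i(R^Z)\le\xi,\qquad\|R\|_Z\le M,\qquad\mu(A_\nu(R)\cap Z)\ge4\alpha\vol(Z).
\]
By $T_1$ and Markov's inequality, the indices of $A_\nu(R)$ outside these parts have measure at most $\xi+M^{-2}+2^K\eps_0+4\alpha\le\kappa/2$. On each $Z\in\mathcal G$, Lemma~\ref{lem:oracle} shows that the mean of $h[R,\omega]$ is at least $3\alpha-\alpha$. So with probability at least $1-2^K2^{-K-1}=1/2$, every $Z\in\mathcal G$ has some $Q_Z\in\Lst_Z$ with $\|Q_Z-R\|_Z\le\theta_1$.

For this choice, $R$ itself has objective value at most $\theta_1^2$. The triangle inequality gives
\[
\sum_{Z\in\mathcal G}\vol(Z)\,\|\widehat R-R\|_Z^2\le4\theta_1^2.
\]
The sample points in these parts with $|\widehat R-R|>\theta/2$ therefore have measure at most $16\theta_1^2/\theta^2+2^K\eps_0\le\kappa/2$. All remaining indices of $A_\nu(R)$ lie in $A_\theta(\widehat R)$.

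Thus each fixed $R$ is handled with probability at least $1/2$. The required conclusion depends on $R$ only through the set $A_\nu(R)$, for which there are at most $2^m$ possibilities. The union of the lists from $m+\lceil\log_2(1/\delta)\rceil$ independent runs handles all of them with probability at least $1-\delta$.
\end{proof}

\section{A Descent Through All Scales}\label{sec:descent}

Each use of Lemma~\ref{lem:refine} multiplies the number of candidates and loses some observations. The first lemma of this section controls the number of candidates. It places no bound on the size of the polynomials.

\begin{lemma}\label{lem:prune}
For every $\kappa\in(0,1)$ there are constants $c_1$ and $\Lambda_1\ge1$ with the following property. Given a typical sample, any rational labels, a rational $s>0$ and a list $\Lst$ of rational polynomials in $\Pol$, one can find in polynomial time a sublist of size at most $n^{c_1}$ that contains, for every $Q\in\Lst$, some $Q'$ with
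\begin{equation}\label{eq:prune}
\mu\big(A_s(Q)\setminus A_{\Lambda_1s}(Q')\big)\le\kappa.
\end{equation}
\end{lemma}

\begin{proof}
Put $\eps=\kappa^2/32$, take $K$ and $\lambda$ from Lemma~\ref{lem:reg}(c), and put $\Lambda_1=1+4/(\lambda\eps)$. Go through $\Lst$, keeping $Q$ unless some previously kept $Q'$ satisfies \eqref{eq:prune}. It remains to bound the number kept.

For the analysis, choose $P_1,\dots,P_k\in\Lst$ greedily, so that each $A_s(P_j)$ adds measure more than $\kappa/4$ to the union of its predecessors, until this is no longer possible. Then $k\le4/\kappa$, and for every $Q\in\Lst$ these sets cover $A_s(Q)$ up to measure $\kappa/4$.

For each $Q$ and $j$, fix a $K$-partition for $Q-P_j$ as in Lemma~\ref{lem:reg}(c). Let $\mathcal S_j(Q)$ be the family of its parts with $\|Q-P_j\|_Z\le2s/\lambda$. Call $(\mathcal S_1(Q),\dots,\mathcal S_k(Q))$ the \emph{signature} of $Q$. Each family consists of at most $2^K$ out of at most $(2n+1)^K$ subcubes, so there are $n^{O(1)}$ signatures. It suffices to prove \eqref{eq:prune} whenever $Q$ and $Q'$ have the same signature.

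Let $t\in A_s(Q)\cap A_s(P_j)$, so that $|(Q-P_j)(x^t)|\le2s$. If $x^t$ lies in a part $Z\notin\mathcal S_j(Q)$, then $|(Q-P_j)(x^t)|<\lambda\|Q-P_j\|_Z$. Such indices have measure at most $\eps+2^K\eps_0\le2\eps$.

On every $Z\in\mathcal S_j(Q)=\mathcal S_j(Q')$ we have $\|Q-Q'\|_Z\le4s/\lambda$. By Chebyshev's inequality and $T_1$, the sample points in these parts with $|Q-Q'|>4s/(\lambda\eps)$ also have measure at most $2\eps$. Every other index in $A_s(Q)\cap A_s(P_j)$ belongs to $A_{\Lambda_1s}(Q')$. The total loss is at most $\kappa/4+4k\eps\le\kappa$.
\end{proof}

To prevent losses from adding up, we pass to subcubes on which the agreement set determines a polynomial even after some of its points have been discarded.

\begin{definition}[\textbf{Pinning}]
A set $I\subseteq[m]$ \emph{pins} a subcube $Z$, with constants $\kappa,\tau>0$, if every $R\in\Pol$ satisfies
\[
\mu\big\{t\in I\cap Z:\ |R(x^t)|\ge\tau\|R\|_Z\big\}\ge\kappa.
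\]
\end{definition}

If $I$ pins $Z$, then $\mu(I\cap Z)\ge\kappa$, and every superset of $I$ pins $Z$ as well.

\begin{lemma}\label{lem:pin}
For every $\gamma\in(0,1)$ there are constants $K$ and $\kappa,\tau\in(0,1)$ such that, for a typical sample, every $I\subseteq[m]$ with $\mu(I)\ge\gamma$ pins some subcube of codimension at most $K$.
\end{lemma}

\begin{proof}
Take $K_1$ and $\lambda$ from Lemma~\ref{lem:reg}(b) with $\eps=\gamma/4$. Choose an integer $p$ with $\gamma(1+c_0/2)^p>2$, and put
\[
K=pK_1,\qquad\tau=\lambda/2,\qquad\kappa=\gamma c_02^{-K}/8.
\]
Define the \emph{density} of a subcube to be $\mu(I\cap Z)/\vol(Z)$. By $T_1$, every subcube of codimension at most $K$ has density at most $2$. Start with the whole cube. As long as fixing at most $K_1$ further coordinates can multiply the density by more than $1+c_0/2$, do so. This stops in fewer than $p$ steps, at a subcube $Z$ of some density $\delta\ge\gamma$.

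We show that $I$ pins $Z$. It is enough to consider $R$ with $R^Z\ne0$, since the case $R^Z=0$ follows from the case $R=1$. Apply Lemma~\ref{lem:reg}(b) inside $Z$. Let $G$ be the union of the parts that satisfy its conditions, and write $\Pr[G]=g\vol(Z)$, where $g\ge c_0$. The other parts have density at most $(1+c_0/2)\delta$. Therefore
\[
\mu(I\cap G)\ge\delta\vol(Z)\big(1-(1+c_0/2)(1-g)\big)\ge\tfrac12\gamma g\vol(Z).
\]
The points of $G$ with $|R|<\tau\|R\|_Z$ have probability at most $\frac14\gamma g\vol(Z)$. By $T_1$, their sample measure exceeds this by at most $2^{K_1}\eps_0\le\kappa$. Removing them from $I\cap G$ leaves measure at least $\frac14\gamma g\vol(Z)-\kappa\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K,\kappa,\tau$ from Lemma~\ref{lem:pin} with $\gamma/2$. Take $c_1,\Lambda_1$ from Lemma~\ref{lem:prune} with $\kappa/3$. Put $\theta=\tau/(4\Lambda_1)$, and take $\nu$ from Lemma~\ref{lem:refine} with $\theta$ and $\kappa/3$. By Lemma~\ref{lem:typical}, we may assume that the sample is typical. This event does not involve the labels. In Steps 1 and 2 we assume $\sigma>0$.

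\medskip\noindent\textbf{Step 1: Recovery on a pinned subcube.}
For each subcube $Z$ of codimension at most $K$, start with the list $\Lst_Z=\{0\}$ and the scale $s=(\max_t|y_t|+\sigma)/\tau$. While $s\ge\sigma/\nu$, do the following.
\begin{enumerate}
\item For each $Q\in\Lst_Z$, apply Lemma~\ref{lem:refine} to the labels $(y_t-Q(x^t))/s$. Collect $Q+s\widehat R$ for every output $\widehat R$.
\item Reduce this collection by Lemma~\ref{lem:prune}, using the original labels and tolerance $\theta s$.
\item Let the new $\Lst_Z$ consist of $Q^Z$ for the surviving polynomials $Q$, and halve $s$.
\end{enumerate}
The number of rounds is polynomial in the input length. Each round starts with at most $n^{c_1}$ candidates and adds polynomially many bits to each of them. So the total time is polynomial. We choose the failure probability in Lemma~\ref{lem:refine} so that all calls succeed with probability at least $1-2^{-n}$, and assume that they do.

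Let $P\in\Pol$ be any polynomial such that $I=A_\sigma(P)$ pins $Z$. We prove by induction that
\begin{equation}\label{eq:invariant}
\text{some }Q\in\Lst_Z\text{ satisfies }\|P-Q\|_Z\le s.
\end{equation}
Initially, pinning gives $t\in I$ with $\tau\|P\|_Z\le|P(x^t)|\le|y_t|+\sigma$, so $Q=0$ will do.

Suppose that $Q$ satisfies \eqref{eq:invariant} at the start of a round. Since $Q=Q^Z$, the polynomial $R=(P^Z-Q)/s$ has $\|R\|\le1$. On $I\cap Z$ it is within $\sigma/s\le\nu$ of the rescaled labels. By Lemmas~\ref{lem:refine} and~\ref{lem:prune}, some survivor $Q'$ satisfies
\[
\mu\big((I\cap Z)\setminus A_{\Lambda_1\theta s}(Q')\big)\le2\kappa/3.
\]
Apply the pinning inequality to $P-Q'$. As $2\kappa/3<\kappa$, there is $t\in I\cap Z\cap A_{\Lambda_1\theta s}(Q')$ with
\[
\tau\|P-Q'\|_Z\le|(P-Q')(x^t)|\le\sigma+\Lambda_1\theta s\le(\nu+\Lambda_1\theta)s\le\tau s/2.
\]
This proves \eqref{eq:invariant} for the next round. Notice that the next round uses all of $I\cap Z$ again, including the indices lost in this one. At termination, some $Q\in\Lst_Z$ has $\|P-Q\|_Z\le\sigma/\nu$.

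\medskip\noindent\textbf{Step 2: Joining the subcubes.}
Consider every sequence $(Z_1,Q_1),\dots,(Z_k,Q_k)$ with $0\le k\le1/\kappa$, where $Z_j$ has codimension at most $K$ and $Q_j\in\Lst_{Z_j}$. For each sequence, output a norm $\widehat P$ that minimizes $\sum_j\|\widehat P-Q_j\|_{Z_j}^2$. These are $n^{O(1)}$ least-squares problems over the linear space of norms.

Let $P$ be any norm. While the part of $A_\sigma(P)$ outside the subcubes chosen so far has measure at least $\gamma/2$, use Lemma~\ref{lem:pin} to choose a subcube that this part pins. Each choice covers new measure at least $\kappa$. We obtain $k\le1/\kappa$ subcubes $Z_j$, all pinned by $A_\sigma(P)$, that cover $A_\sigma(P)$ up to measure $\gamma/2$.

Step~1 supplies $Q_j\in\Lst_{Z_j}$ with $\|P-Q_j\|_{Z_j}\le\sigma/\nu$. Since $P$ is a competitor in the corresponding least-squares problem, its solution satisfies
\[
\|\widehat P-P\|_{Z_j}\le(1+\sqrt k)\,\sigma/\nu\le2\sigma/(\kappa\nu)\qquad\text{for all }j.
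\]
By Chebyshev's inequality and $T_1$, the sample points in $Z_j$ with $|\widehat P-P|>8\sigma/(\gamma\kappa^2\nu)$ have measure at most $\gamma\kappa/4+\eps_0\le\gamma\kappa/2$. Summing over $j$ loses at most a further $\gamma/2$. This proves \eqref{eq:main} with $\Lambda=1+8/(\gamma\kappa^2\nu)$.

\medskip\noindent\textbf{Step 3: Exact agreement.}
Let $\sigma=0$. By scaling, assume that the labels are integers. Run Steps 1 and 2 with tolerance $\sigma'=1/(2\Lambda m\cdot m!)$, which has polynomial bit length. For an output $\widehat P$, put $I=A_{\Lambda\sigma'}(\widehat P)$, and consider the equations $P'(x^t)=y_t$ for $t\in I$, where $P'$ is an unknown norm.

In the coefficients $a_S$, this system has a matrix of zeros and ones. By Cramer's rule, its left kernel is spanned by integer vectors $(z_t)$ with $|z_t|\le m!$. For each of them,
\[
\Big|\sum_{t\in I}z_ty_t\Big|=\Big|\sum_{t\in I}z_t\big(y_t-\widehat P(x^t)\big)\Big|\le\tfrac12.
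\]
The left side is an integer, so it is zero. Hence the system is solvable, and we replace $\widehat P$ by a solution. Since $A_0(P)\subseteq A_{\sigma'}(P)$ for every norm $P$, the new list satisfies \eqref{eq:main} with $\sigma=0$.
\end{proof}

\section{An Error-Correcting Interpretation}\label{sec:codes}

So far we have not assumed that any norm is the true one. Suppose now that the labels come from a norm $P$, up to noise $\sigma$, and that an adversary who sees the sample replaces some of them. We ask how many replacements can be tolerated if $P$ itself is to be found.

There are two limits. Let $u_S$ be the game that equals $1$ on supersets of $S$ and $0$ elsewhere, and take $|S|=d$ and $j\notin S$. The game $u_{S\cup\{j\}}$ differs from each of the norms $0$ and $u_S$ on a fraction $2^{-d-1}$ of the coalitions. So unique recovery is impossible beyond that fraction. The zero game differs from every nonzero multiple of $u_S$ on a fraction $2^{-d}$. So beyond that fraction no finite list suffices. The next theorem reaches both limits.

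\begin{theorem}\label{thm:recovery}
Fix $d$, and let $\gamma\in(0,1)$ be rational. With probability $1-O(2^{-n})$, a uniform sample has the following properties for all rational labels and all rational $\sigma\ge0$. Both algorithms succeed with probability $1-O(2^{-n})$, and $\Lambda'$ depends only on $d$ and $\gamma$.
\begin{itemize}
\item[(a)] If $m\ge n^{c(d,\gamma)}$, one can compute, in time polynomial for fixed $d$ and $\gamma$, a list that contains a norm $\widehat P$ with $\|\widehat P-P\|\le\Lambda'\sigma$ for every norm $P$ with $\mu(A_\sigma(P))\ge1-2^{-d}+\gamma$.
\item[(b)] If $m\ge n^{c(d)}/\gamma^2$ and a norm $P$ has $\mu(A_\sigma(P))\ge1-2^{-d-1}+\gamma$, one can compute a single norm $\widehat P$ with $\|\widehat P-P\|\le\Lambda'\sigma$. The running time is bounded by a polynomial in the input length that depends only on $d$.
\end{itemize}
In particular, recovery is exact when $\sigma=0$.
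\end{theorem}

\begin{proof}
We begin with a stable form of $F_1$.

\begin{claim}\label{clm:stable}
There is $\tau=\tau(d,\gamma)>0$ such that $\Pr[|R|\ge\tau\|R\|]\ge2^{-d}-\gamma/4$ for all $R\in\Pol$.
\end{claim}

\begin{proof}
Let $\|R\|=1$. By $F_2$ and the Paley--Zygmund inequality, $\Pr[|R|\ge1/2]\ge c_0$. By Claim~\ref{clm:embed}(a), for a large constant $r\ge d$ the image of $\Gamma$ meets this event with probability at least $1-\gamma/4$. For $q$ of degree at most $d$ on $\{-1,1\}^r$, consider the $2^{r-d}$-th largest value of $|q|$. It is continuous and homogeneous in $q$, and by $F_1$ it is positive when $q\ne0$. By compactness it is at least $2\tau\max|q|$ for some $\tau>0$. Apply this to $q=R\circ\Gamma$ and average over $\Gamma$.
\end{proof}

By $F_4$, in both parts we may assume $T_1$ with accuracy $\gamma/4$. Claim~\ref{clm:stable} then gives, for $R\in\Pol$ and $s\ge0$,
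\begin{equation}\label{eq:stable}
\mu\{|R|\le s\}\ge1-2^{-d}+3\gamma/4\quad\Longrightarrow\quad\|R\|\le s/\tau,
\end{equation}
because the events $|R|\le s$ and $|R|\ge\tau\|R\|$ must intersect.

For (a), apply Theorem~\ref{thm:main} with $\gamma/4$, and then \eqref{eq:stable} with $R=\widehat P-P$ and $s=(\Lambda+1)\sigma$.

For (b), apply (a) with $2^{-d-1}$ in place of $\gamma$. Its constants now depend only on $d$, and its list contains $P_1$ with $\|P_1-P\|\le\Lambda_2\sigma$, where $\Lambda_2=\Lambda_2(d)$. Put $s=(1+2\Lambda_2/\gamma)\sigma$. By Chebyshev's inequality and $T_1$,
\[
\mu(A_s(P_1))\ge\mu(A_\sigma(P))-\gamma/2\ge1-2^{-d-1}+\gamma/2.
\]
Output the member $\widehat P$ of the list with the largest set $A_s$. Then $|\widehat P-P|\le s+\sigma$ on a fraction at least $1-2^{-d}+3\gamma/2$ of the sample, and \eqref{eq:stable} applies.
\end{proof}

In part (b) the exponent does not depend on $\gamma$. We conclude with evidence that for arbitrary labels it must. In the \emph{$k$-sparse noisy parity problem}, one receives uniform coalitions $C_t$ with bits $b_t$ and must distinguish two cases. In the \emph{planted} case, $b_t$ is the parity of $|C_t\cap S|$ for an unknown set $S$ of size $k$, flipped independently with probability $1/8$. In the \emph{null} case, the bits are uniform and independent of everything else. The following reduction is similar in spirit to the one for halfspaces in~\cite{KKMS}.

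\begin{claim}\label{clm:parity}
Let $w=\lceil2\sqrt k\rceil+1$, and let $m$ be at least a large constant times $nk$. The bits can be converted in randomized polynomial time into integer labels so that, with probability at least $0.99$, the maximum of $\mu(A_0(P))$ over additive games $P$ is at least $0.75/w$ in the planted case and at most $0.55/w$ in the null case.
\end{claim}

\begin{proof}
Fix $2w$ consecutive integers that include all integers within $2\sqrt k$ of $k/2$. Let $y_t$ be uniform among the $w$ of them with parity $b_t$. In the planted case, $|C_t\cap S|$ is one of the $2w$ integers with probability at least $15/16$. So the additive game $C\mapsto|C\cap S|$ matches a label with probability at least $\frac{15}{16}\cdot\frac78\cdot\frac1w>0.8/w$. In the null case, each fixed game matches with probability at most $0.5/w$. The matching events have VC dimension $O(n)$, so uniform convergence gives accuracy $0.05/w$.
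\end{proof}

An approximation with $\gamma=1/(10w)$ separates the two cases. Hence a scheme for $d=1$ using $f(\gamma)\,n^{o(1/\gamma^2)}$ time and samples would solve $k$-sparse noisy parity in time $f'(k)\,n^{o(k)}$. We know of no algorithm for that problem with such a running time.

\section{Conclusions}

For every fixed order $d$ and accuracy $\gamma$, uniformly random observations suffice to find in polynomial time a norm that leaves almost as few exceptional coalitions as possible, whatever the rational-valued game. They also suffice to recover an underlying norm up to the limits set by identifiability. The exponents are far too large for practical use. It remains open whether recovery up to $2^{-d-1}$ is possible in time $n^{O(d)}$, and whether the factor $\Lambda$ in the tolerance can be brought close to one.

\end{document}
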